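# String Stability of Connected Vehicle Platoons under Dependent Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platoon is safe only if no vehicle, at any time, has a large spacing error. Vegamoor, Rathinam and Darbha bounded this error uniformly in the platoon length for a deterministic model. Under packet losses, that model gives the mean trajectory for one-predecessor lookup with independent links, and is an unproved approximation for two predecessors. We bound the random trajectories themselves, for linear constant-time-headway platoons with any fixed number of predecessors, without assuming independence. We require that the averaged platoon be strictly string stable, and that the joint history of the links predict each link's accumulated excess or deficit of receptions only to a small extent $\varepsilon$. The largest error over all vehicles and all times then has moments up to order $c/\varepsilon$, uniformly in the platoon length, and the averaged model is accurate to order $\sqrt\varepsilon$. Both orders are optimal. Some restriction on the dependence is needed: for one-predecessor lookup with a headway below twice the actuation lag, a dead zone shared by the links can make the expected peak error grow exponentially along the string. Finally, for large position gains and sufficiently fast channels, we obtain a smaller time headway for two-predecessor lookup.

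## I. Introduction

Automated vehicles can follow each other closely only if disturbances do not grow along the string. Adaptive Cruise Control (ACC) relies on onboard sensors, and needs a time headway of at least $2\tau$, where $\tau$ is the actuation lag. Cooperative schemes reduce the headway by using information transmitted by one predecessor (CACC) or by several (CACC+) [2]. This information is carried by packets, some of which are lost.

Vegamoor, Rathinam and Darbha [1, Theorems 1 and 2] showed that the usual frequency-domain condition $\sum_l\|H_l\|_\infty\le1$ also controls the peak spacing error. Their bound depends on the sum of the norms of the initial errors and on the $L_2$ norm of the leader's input, but not on the number of vehicles. To apply it to lossy links, they replace each reception indicator by its mean. This leaves three gaps. The bound does not cover individual realizations, which are what collide. The links are assumed independent, although interference is often shared. For CACC+, the replacement is supported only by simulation.

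Other work treats average dynamics and variance reduction [3], multiple predecessors with random losses [4], mean-square stability in time with correlated links [5], additive noise [6] and random delays [8]. The closest result we know is that of Maass et al. [7]. They bound expected $L_p$ norms uniformly in the platoon length when transmissions are frequent enough, for one predecessor, Poisson transmission times and i.i.d. losses. They also report earlier work on almost sure $L_\infty$ string stability under a specially designed adaptive controller. We know of no earlier bound on the platoon-wide peak for the control laws of [1] with dependent, bursty links.

This paper makes three contributions:

- We bound the peak error of the random platoon, and its distance from the averaged platoon, under the two assumptions in the abstract (Theorem 1). The initial errors need not be summable, and every follower may be disturbed. Strict string stability is necessary for the class of gain variations allowed (Theorem 2).
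- We show that, for CACC with headway below $2\tau$, the statistics of the individual links cannot guarantee such a bound (Theorem 3).
- We give a sufficient headway for any number of predecessors, valid for large position gains and fast channels (Theorem 4).

Theorem 1 concerns the vehicle model of [1], not arbitrary state matrices, and we do not evaluate its constants.

The tools are borrowed from other fields. The Green's function estimate follows the analysis of difference schemes [9]. Perturbing a singular integral estimate is an idea of Meyers [12], and the martingale decomposition is that of Gordin and Kushner [13], [14]. Theorem 3 uses Kac's trace asymptotics [17]. The effect behind it is absolute instability, studied for car following in [16].

## II. Maximum Spacing Errors in a Lossy String

The leader obeys $\tau\dot a_0+a_0=u_L$ with $a_0(0)=0$. The followers are indexed by $n\ge1$. Information flows backwards only, so bounds for this infinite string cover every finite platoon. For a headway $h>0$ and a standstill distance $d_s$, let
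$$e_n=x_n-x_{n-1}+d_s+hv_n,\qquad \nu_n=v_n-v_{n-1},\qquad \zeta_n=(e_n,\nu_n,a_n)^T .$$
Set $\zeta_0=(0,0,a_0)^T$, and $\zeta_n=0$ for $n<0$. With $r\ge1$ predecessors, the model is
$$\dot e_n=\nu_n+ha_n,\qquad \dot\nu_n=a_n-a_{n-1},\qquad \dot a_n=\sum_{k=0}^rK_{n,k}(t)\zeta_{n-k}+d_n. \tag{1}$$
The row vectors $K_{n,k}(t)$ are random. The initial errors, $u_L$ and the disturbances $d_n$ are deterministic.

The main example has reception indicators $w_{n,l}(t)\in\{0,1\}$:
$$\tau\dot a_n+a_n=\sum_{l=1}^{\min(r,n)}\Big\{w_{n,l}K_aa_{n-l}-\hat w_{n,l}\big[K_v(v_n-v_{n-l})+K_p(x_n-x_{n-l}+ld_s+lhv_n)\big]\Big\}. \tag{2}$$
Here $K_a,K_v,K_p>0$, $\hat w_{n,1}=1$, and $\hat w_{n,l}=w_{n,l}$ for $l\ge2$. The cases $r=1,2$ are the CACC and CACC+ laws of [1]. This law has the form (1), because $v_n-v_{n-l}=\sum_{k=0}^{l-1}\nu_{n-k}$ and the position term equals $\sum_{k=0}^{l-1}[e_{n-k}+h(v_n-v_{n-k})]$.

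The *averaged platoon* is (1) with constant gains $\bar K_{n,k}$ and the same data. Its state is $\bar\zeta_n$. We assume $\bar K_{n,k}=\bar K_k$ for $n\ge r$. The first $r-1$ followers may have gains of their own.

**Definition (Forecast Bias).** The gains have *forecast bias at most* $\varepsilon>0$ if they are progressively measurable for one filtration $(\mathcal F_t)$, and every entry $\xi$ of every $K_{n,k}-\bar K_{n,k}$ satisfies
$$\Big|\,\mathbb E\Big[\int_t^{t'}\xi(s)\,ds\,\Big|\,\mathcal F_t\Big]\Big|\le\varepsilon\quad\text{a.s., for } 0\le t\le t'\le t+1. \tag{3}$$

This requires no independence, stationarity or Markov property, and $\xi$ itself need not be small. It allows brief dropouts of onboard sensors, and differences of order $\varepsilon$ between lags or between reception rates.

Let $(k_e,k_\nu,k_a)(z)=\sum_k\bar K_kz^k$, $b=(0,0,1)^T$, and
$$A(z)=\begin{bmatrix}0&1&h\\0&0&1-z\\k_e(z)&k_\nu(z)&k_a(z)\end{bmatrix},\qquad e^{tA(z)}=\sum_{n\ge0}\Gamma_n(t)z^n .$$
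Thus $\Gamma_n(t)$ propagates an initial error $n$ vehicles down a string with the common gains. The characteristic polynomial of $A(z)$ is
$$\chi(s,z)=s^3-k_a(z)s^2-k_\nu(z)s(1-z)-k_e(z)(1-z+hs). \tag{4}$$

**Definition (Strict String Stability).** The averaged platoon is *strictly string stable* if:

- (S1) $k_a(1)<0$ and $k_e(1)<0$, that is, $\chi(s,1)/s$ is Hurwitz;
- (S2) for some $c_0>0$ and all $|\theta|\le\pi$, every root of $\chi(\cdot,e^{-j\theta})$ has real part at most $-c_0\theta^2$;
- (S3) the first $r-1$ followers form an exponentially stable system.

**Remark.** For the law (2), let $\gamma_l$ be the nominal reception rates, $\mu_1=1$, and $\mu_l=\gamma_l$ for $l\ge2$. Then $\tau\chi=D-\sum_lz^lN_l$, where
$$D=\tau s^3+s^2+\sum_l\mu_l[(K_v+lhK_p)s+K_p],\qquad N_l=\gamma_lK_as^2+\mu_l(K_vs+K_p). \tag{5}$$
The transfer functions of [1] are $H_l=N_l/D$. Conditions (S1) and (S2) hold if $D$ is Hurwitz and, for some $c>0$,
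$$\sum_l|H_l(j\omega)|\le1-\frac{c\,\omega^2}{1+\omega^2}\quad\text{for all }\omega. \tag{6}$$
Indeed, for $|z|=1$ the maximum principle excludes nonzero roots with $\operatorname{Re}s\ge0$. The root $s=0$ occurs only at $z=1$, and is simple. Its continuation $\lambda(\theta)\sim-j\theta/h$ satisfies $c'\theta^2\le|\chi(j\operatorname{Im}\lambda,e^{-j\theta})|\le C|\operatorname{Re}\lambda|$.

For a family $x=(x_n(t))_{n\ge1}$, write $\|x\|_p^p=\sum_n\int_0^\infty|x_n|^pdt$ and $\|x(0)\|_q^q=\sum_n|x_n(0)|^q$. Let $\mathbf A$ be the generator of the averaged platoon with $a_0=0$ and $d=0$. In this section and the Appendix, constants do not depend on $p$, $q$ or $\varepsilon$.

**Lemma 1.** *Assume (S1)–(S3), and let $q\ge1$ and $4q\le p<\infty$.*

*(a) If $\dot x=\mathbf Ax+f+bu$ and $f_n=0$ for $n>r$, then*
$$\|x\|_p\le C\big(\|x(0)\|_q+\|f\|_q+p\|u\|_p\big).$$

*(b) Write the zero-state response to $u$ as $(\mathcal Ku)_n(t)=\sum_l\int_0^t\kappa_{n,l}(t-s)u_l(s)\,ds$. Every row sum and every column sum of the matrix $(|\kappa_{n,l}(t)|)$ is at most $C/(1+t)$.*

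The proof is in the Appendix. Its basis is that long waves travel at $1/h$ vehicles per second whatever the gains are, and the actuators excite them only at second order in the wave number.

**Theorem 1.** *Suppose:*

- *the averaged platoon is strictly string stable;*
- *the gains are bounded by $L$ and have forecast bias at most $\varepsilon$;*
- *$q\ge1$, $4q\le p<\infty$, and $\mathcal D:=\|\zeta(0)\|_q+\|u_L\|_q+p\|d\|_p$ is finite.*

*There are $c,M>0$, depending only on $\tau,h,r,L$ and the averaged gains, such that $p\varepsilon\le c$ implies*
$$\Big(\mathbb E\sum_{n\ge1}\|\zeta_n\|_\infty^p\Big)^{1/p}\le M\mathcal D, \tag{7}$$
$$\Big(\mathbb E\sum_{n\ge1}\|\zeta_n-\bar\zeta_n\|_\infty^p\Big)^{1/p}\le M\sqrt{p\varepsilon}\;\mathcal D. \tag{8}$$

*Proof.* Take $c\le1/2$. By enlarging $\varepsilon$ by a factor of at most two, we may assume that $1/\varepsilon$ is an integer. Put $t_i=i\varepsilon$.

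*Step 1: splitting the gains.* For $\xi$ as in (3), let
$$\eta_i=\mathbb E\Big[\int_{t_i}^\infty e^{t_i-s}\xi(s)\,ds\,\Big|\,\mathcal F_{t_i}\Big],\qquad X_i=\int_{t_i}^{t_{i+1}}\xi\,ds+\eta_{i+1}-\eta_i .$$
By (3) and the tower property, $|\mathbb E[\int_{t_i}^{t_i+u}\xi\,|\,\mathcal F_{t_i}]|\le\varepsilon(1+u)$. Integration by parts gives $|\eta_i|\le2\varepsilon$, so $|X_i|\le C\varepsilon$. Moreover,
$$\mathbb E[X_i|\mathcal F_{t_i}]=\mathbb E\Big[\int_{t_i}^{t_{i+1}}(1-e^{t_i-s})\xi\,ds+(1-e^{-\varepsilon})\eta_{i+1}\Big|\mathcal F_{t_i}\Big]=O(\varepsilon^2).$$
On $[t_i,t_{i+1})$ set $\beta=\mathbb E[X_i|\mathcal F_{t_i}]/\varepsilon$ and $m=X_i/\varepsilon-\beta$. The successive values of $m$ are martingale differences. The function $\eta(t)=\int_0^t(m+\beta-\xi)$ equals $\eta_i-\eta_0$ at $t_i$. Hence
$$\xi=m+\beta-\dot\eta,\qquad |m|\le C,\qquad |\beta|+|\eta|\le C\varepsilon,\qquad \eta(0)=0 .$$
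For an absolutely continuous $y$, let $y^\circ=y(t_i)$ on $[t_i,t_{i+1})$. Then
$$\xi y=my^\circ+\rho-\frac{d}{dt}(\eta y),\qquad \rho=m(y-y^\circ)+\beta y+\eta\dot y . \tag{9}$$

*Step 2: the last two terms of (9).* Fix $N$ and $T$, and write $\|x\|^p=\mathbb E\sum_{n\le N}\int_0^T|x_n|^pdt$. Lemma 1 applies pathwise on this range, because the system is causal in both $n$ and $t$. Let $\tilde\zeta=\zeta-\bar\zeta$ and $\Lambda=\|\tilde\zeta\|+\mathcal D$. Gronwall's inequality shows that $\Lambda$ is finite.

Subtracting the two systems expresses $\tilde\zeta$ as a sum of a bounded number of terms $\mathcal K(\xi y)$, with $(\xi y)_n=\xi_ny_n$. These terms are of two kinds.

In a *follower term*, $y_n$ is a fixed component of $\zeta_{n-k}$ for $n>k$, and is zero otherwise. Lemma 1(a), with $f$ collecting the terms in $a_0$, gives $\|\bar\zeta\|_p\le C\mathcal D$. By (1), $\|y\|+\|\dot y\|\le C\Lambda$. Since $\|y-y^\circ\|\le\varepsilon\|\dot y\|$, we get $\|y^\circ\|\le C\Lambda$ and $\|\rho\|\le C\varepsilon\Lambda$. Therefore $\|\mathcal K\rho\|\le Cp\varepsilon\Lambda$.

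In a *leader term*, $y_n=a_0$ for one index $n\le r$, and is zero otherwise. Here $\|a_0\|_q+\|\dot a_0\|_q\le C\mathcal D$. For every unit interval $J$,
$$\sup_J|y_n|\le\int_J(|y_n|+|\dot y_n|). \tag{10}$$
As $p\ge q$, this gives $\|y\|+\|y^\circ\|\le C\mathcal D$. Also $\|\rho\|_q\le C\varepsilon\mathcal D$ almost surely. Lemma 1(a) with $f=b\rho$ gives $\|\mathcal K\rho\|\le C\varepsilon\mathcal D$.

For both kinds, $\eta(0)=0$ implies
$$\mathcal K\tfrac d{dt}(\eta y)=\mathbf A\mathcal K(\eta y)+b\eta y,$$
and this has norm at most $Cp\varepsilon\Lambda$.

*Step 3: the martingale term.* We use Rio's inequality [15]: real martingale differences $U_i$ satisfy
$$\Big\|\sum_iU_i\Big\|_{L_p(\Omega)}^2\le(p-1)\sum_i\|U_i\|_{L_p(\Omega)}^2\qquad(p\ge2). \tag{11}$$
Let $Z=\mathcal K(my^\circ)$ and $Y_l(s)=\|y_l^\circ(s)\|_{L_p(\Omega)}$, and set $\kappa=0$ at negative times. Then
$$Z_n(t)=\sum_i\Big[\sum_lm_l(t_i)\,y_l(t_i)\int_{t_i}^{t_{i+1}}\kappa_{n,l}(t-s)\,ds\Big].$$
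Each $y_l(t_i)$ is $\mathcal F_{t_i}$-measurable. Each $m_l(t_i)$ is $\mathcal F_{t_{i+1}}$-measurable and has mean zero given $\mathcal F_{t_i}$. The brackets are therefore martingale differences, however the links depend on one another. Apply (11) to each component, then the triangle inequality in $l$, then Cauchy–Schwarz in $s$:
$$\|Z_n(t)\|_{L_p(\Omega)}^2\le Cp\varepsilon\int_0^t\Big(\sum_l|\kappa_{n,l}(t-s)|\,Y_l(s)\Big)^2ds .$$
By Lemma 1(b) and Schur's test, the $\ell_{p/2}$ norm over $n\le N$ of the right side is at most
$$Cp\varepsilon\int_0^t(1+t-s)^{-2}\Big(\sum_{l\le N}Y_l(s)^p\Big)^{2/p}ds .$$
The kernel $(1+t)^{-2}$ is integrable. Young's inequality in $L_{p/2}[0,T]$ gives $\|Z\|\le C\sqrt{p\varepsilon}\,\|y^\circ\|$.

Together with Step 2, this yields $\|\tilde\zeta\|\le C\sqrt{p\varepsilon}\,(\|\tilde\zeta\|+\mathcal D)$. For small $c$ we absorb the first term on the right, and then let $N,T\to\infty$:
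$$\|\tilde\zeta\|\le C\sqrt{p\varepsilon}\,\mathcal D,\qquad\Lambda\le C\mathcal D. \tag{12}$$

*Step 4: peak values.* For $J=[k,k+1]$, $k=0,1,\dots$, the equation for $\tilde\zeta$ gives
$$\sup_J|\tilde\zeta_n|\le\int_J\big(|\tilde\zeta_n|+|(\mathbf A\tilde\zeta)_n|\big)+2\sum_{\text{terms}}\sup_{t\in J}\Big|\int_k^t\xi_ny_n\Big| .$$
Take the $L_p$ norm jointly in $n$, $J$ and the realization. The first integral is controlled by (12). In the remaining integrals we use (9).

The term $\rho$ contributes at most $C\varepsilon\mathcal D$ by Step 2. So does $\frac d{dt}(\eta y)$, by (10). The integral of $my^\circ$ is a martingale interpolated linearly. By Doob's inequality and (11), its maximum over $J$ has $L_p(\Omega)$ norm at most
$$C\Big(p\varepsilon\int_JY_n^2\Big)^{1/2}\le C\sqrt{p\varepsilon}\Big(\int_JY_n^p\Big)^{1/p}.$$
It therefore contributes at most $C\sqrt{p\varepsilon}\,\mathcal D$. This proves (8).

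Finally, $\|\bar\zeta\|_p+\|\dot{\bar\zeta}\|_p\le C\mathcal D$, so (10) gives $\sum_n\|\bar\zeta_n\|_\infty^p\le(C\mathcal D)^p$. With (8), this proves (7). ∎

**Remark.** By Markov's inequality, the probability that any vehicle ever has $|e_n|\ge d_s$ is at most $(M\mathcal D/d_s)^p$, and we may take $p=c/\varepsilon$. The choice $q=2$ covers the leader inputs of [1], and replaces summable initial errors by square-summable ones.

**Remark.** Data that are merely bounded are covered up to an exponentially large size. For $N$ followers on $[0,T]$ with $T\ge1$, truncate the data and take $p=\max(4,\log NT)$ and $q=p/4$. If $p\varepsilon\le c$, then
$$\mathbb E\max_{n\le N,\ t\le T}|\zeta_n(t)|\le e^4M\Big(\max_n|\zeta_n(0)|+\|u_L\|_\infty+p\max_n\|d_n\|_\infty\Big).$$

The condition in [1] permits borderline cases that (S2) excludes. Constant gains within $\varepsilon$ of the averaged ones satisfy (3), so the next result shows that Theorem 1 must exclude them.

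**Theorem 2.** *Suppose there is an $\varepsilon>0$ such that $\sup_n\|\zeta_n\|_\infty<\infty$ whenever the gains are constant and within $\varepsilon$ of the averaged gains, $u_L=0$, $d=0$, and only one vehicle has an initial error. Then (S1)–(S3) hold.*

*Proof.* If $\chi(s_0,z_0)=0$ and $|z_0|<1$, then
$$e^{t\operatorname{Re}s_0}\le|e^{tA(z_0)}|\le\frac{\sup_n|\Gamma_n(t)|}{1-|z_0|}. \tag{13}$$
By continuity of the roots, no nearby choice of common gains can therefore have a root with $\operatorname{Re}s>0$ and $|z|=1$.

Fix $z\ne1$ on the unit circle. The polynomials $s^2$, $s(1-z)$ and $1-z+hs$ span the quadratics. Hence a small change of $(k_e,k_\nu,k_a)(z)$ shifts all three roots to the right. A real change of $\bar K_0$ and $\bar K_1$ achieves this, since either $z$ is not real or the required change is real. So all roots lie in the open left half-plane.

The same argument at $z=0$, applied to each of the first $r-1$ followers, gives (S3). At $z=1$ we have $\chi/s=s^2-k_a(1)s-hk_e(1)$. Both coefficients can be varied freely, which gives (S1).

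By (4), the root near zero satisfies
$$\operatorname{Re}\lambda(\theta)=\Big(-\frac1{2h}+\frac{k_a(1)-hk_\nu(1)}{h^3k_e(1)}\Big)\theta^2+O(\theta^3).$$
If the coefficient were nonnegative, a small change of $k_a(1)$ would make it positive. It is therefore negative, and (S2) follows by compactness. ∎

## III. One-Predecessor Lookup with Dependent Links

### A. Coupled Gilbert Channels

A Gilbert channel has a Good and a Bad state, updated in slots of length $\Delta$. It moves from Good to Bad with probability $P\in(0,1)$, and back with probability $Q\in(0,1)$. A packet is always received in the Good state, and with probability $R<1$ in the Bad state. The reception rate is $\gamma=1-P(1-R)/(P+Q)$.

We call a family of such links *nonanticipating* if the next state and packet of each link follow these rules conditionally on the history of all the links. Simultaneous transitions may be correlated in any way. Independent links are one example, and a single channel shared by the whole platoon is another.

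For such links, the conditional reception probability $i$ slots ahead differs from $\gamma$ by at most $|1-P-Q|^i$. For every $r$, the law (2) therefore satisfies (3) with
$$\varepsilon=\frac{C\Delta}{1-|1-P-Q|}, \tag{14}$$
where $C$ depends only on $\tau,h,r$ and the gains. If the channels differ, we take the largest of these values.

For the rest of this section, let $r=1$ and $w_n=w_{n,1}$. With $D$ as in (5), put
$$H_0=\frac{K_vs+K_p}{D},\qquad G=\frac{K_as^2}{D},\qquad H=H_0+\gamma G .$$
For zero initial errors, $a_n=H_0a_{n-1}+G(w_na_{n-1})$. Thus $H_0$ governs the platoon during an outage. Let $g_n$ be the impulse response of $H_0^n$. The first assertion of the next lemma is classical (see [2]).

**Lemma 2.** *Let $D$ be Hurwitz and $h<2\tau$. Then $\|H_0\|_\infty>1$. The peak is attained at exactly one $\omega_*>0$. The group delay $\delta_*=-(H_0'/H_0)(j\omega_*)$ is real and exceeds $2\tau$, and*
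$$\limsup_n|g_n(n\delta_*)|^{1/n}>1 .$$

*Proof.* With $x=\omega^2$ and $k=K_v+hK_p-1/h$,
$$|D|^2(1-|H_0|^2)=x\big[(\tau x-k)^2+(1-2\tau/h)x-(K_v-1/h)^2\big].$$
This is negative at $x=k/\tau$ if $k>0$, and for small $x>0$ if $k\le0$. So $\|H_0\|_\infty>1$.

The expression $|D|^2(\|H_0\|_\infty^2-|H_0|^2)$ is a cubic in $x$. It is nonnegative for $x\ge0$ and positive at $0$. It therefore has exactly one positive zero, which is double. Hence $\delta_*$ is real, and near $\omega_*$,
$$e^{j\omega\delta_*}H_0(j\omega)=\lambda_*\exp\big(-\alpha(\omega-\omega_*)^2+O(|\omega-\omega_*|^3)\big),$$
with $|\lambda_*|>1$ and $\operatorname{Re}\alpha>0$. Fourier inversion and Laplace's method give
$$g_n(n\delta_*)=(\pi n)^{-1/2}\operatorname{Re}\big[\lambda_*^n(\alpha^{-1/2}+o(1))\big].$$
We have $\operatorname{Re}\alpha^{-1/2}>0$, and $(\lambda_*/|\lambda_*|)^n\to1$ along a subsequence. This proves the growth. By causality, it also shows that $\delta_*>0$.

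It remains to show $\delta_*>2\tau$. At $s=j\omega_*$, write $1/H_0=f+j\omega_*g$ with $f,g$ real. Put $x=\omega_*^2$ and $B=K_v+hK_p-\tau x$. Then $f^2+xg^2<1$. The real and imaginary parts of $D=(K_vs+K_p)/H_0$ and $D'=K_v/H_0+\delta_*D$ give
$$K_p(1-f)=x(1-K_vg),\qquad B=K_vf+K_pg,$$
$$K_p(g-\delta_*)=(2\tau-\delta_*)x,\qquad \delta_*B=2-K_vg .$$
Suppose $\delta_*\le2\tau$, so that $g\ge\delta_*>0$. With $u=K_vg$, we have $u<1$ and $B>0$. Then
$$2-u=\delta_*B\le gB=uf+(1-u)\frac{xg^2}{1-f}<uf+(1-u)(1+f)=1+f-u .$$
This contradicts $f<1$. ∎

**Remark.** Both orders in Theorem 1 are optimal. Fix $P,Q,R$, so that (14) is proportional to $\Delta$.

For the order of the moments, let $h<2\tau$, and let all links share one stationary channel. An outage on $[0,t]$ has probability at least $c\,e^{-Ct/\Delta}$. Choose $s_0$ with $\operatorname{Re}s_0>0$ and $|H_0(s_0)|>1$. By (13) with $z_0=1/H_0(s_0)$, the outage amplifies one of the three unit initial errors of the first follower by at least $c\,e^{t\operatorname{Re}s_0}$. For one of these initial errors, the left side of (7) is therefore infinite when $p>C'/\Delta$.

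For the rate in (8), take i.i.d. packets. Let $\kappa_e$ be the impulse response of $K_a(1+hs)/D$. As $\Delta\to0$, the variance of $e_1(t)$ is
$$\Delta\Big(\gamma(1-\gamma)\int_0^t\kappa_e(t-s)^2a_0(s)^2\,ds+o(1)\Big).$$

### B. Instability Caused by a Dead Zone

Condition (3) uses the history of all the links. We now show that each link's own history is not enough.

Consider a stretch of road without reception. At a cruising speed $v$, successive vehicles enter it $\delta=h+d_s/v$ seconds apart. We model this with stationary Gilbert channels whose slots begin at the times $t_0+n\delta+\Delta\mathbb Z$. For a multiple $T$ of $\Delta$, let $E_n$ be the event that link $n$ is Bad and loses every packet during $[t_0+n\delta,\ t_0+n\delta+T)$. These events have a common probability $\pi_T>0$.

Toss one coin that succeeds with probability $\pi_T$, and call its success $E$. On $E$, draw the links independently, each conditioned on $E_n$. Otherwise draw them independently, each conditioned on the complement of $E_n$. Each link taken alone is then exactly the original Gilbert channel. We call this the *dead-zone coupling*.

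**Theorem 3.** *Suppose $r=1$, $D$ is Hurwitz, $\|H\|_\infty\le1$ and $h<2\tau$. There is an open interval $I$ containing $\delta_*$ with the following property. For every $\delta\in I$, every Gilbert channel of rate $\gamma$, and every sufficiently large $T$, there are a time $t_0$ and a smooth leader maneuver of finite duration such that, under the dead-zone coupling with zero initial errors,*
$$\limsup_{n\to\infty}\big(\mathbb E\|e_n\|_\infty\big)^{1/n}>1 .$$

*Proof.* *Step 1: the conditional mean.* Let $\rho(t)=\mathbb E[w_n(t_0+n\delta+t)\,|\,E]-\gamma$. It equals $-\gamma$ on $[0,T)$. Outside that interval it decays exponentially with the distance, uniformly in $T$, by the Markov property and reversibility.

Let $m_n(t)=\mathbb E[a_n(t_0+(n+1)\delta+t)\,|\,E]$ and $(Sf)(t)=f(t+\delta)$. Conditional independence gives
$$m_n=(U+V)m_{n-1},\qquad U=SH,\qquad V=SG\rho ,$$
where $\rho$ acts by multiplication. On $L_2(\mathbb R)$, the operator $U$ is a contraction. The operator $V$ is Hilbert–Schmidt, and $\|V\|_{HS}^2/T\to\frac{\gamma^2}{2\pi}\int|G|^2d\omega$ as $T\to\infty$.

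*Step 2: a determinant.* We use the following facts about a Hilbert–Schmidt operator $X$ [18, Ch. 9]. The regularized determinant $\det_2(I-X)$ is analytic in $X$, vanishes exactly when $I-X$ is not invertible, and has modulus at most $\exp(\|X\|_{HS}^2/2)$. For small $X$, its logarithm is $-\sum_{k\ge2}\operatorname{tr}X^k/k$.

For $|z|<1$, put $F(z)=\det_2(I-z(I-zU)^{-1}V)$. Write $\log F=\sum_{n\ge2}c_nz^n$ near zero. If $F$ has no zero in the unit disc, then $\log F$ is analytic there, with real part at most $\|V\|_{HS}^2/(2(1-|z|)^2)$. Carathéodory's coefficient inequality on $|z|=1-1/n$ then gives
$$|c_n|\le4n^2\|V\|_{HS}^2 . \tag{15}$$

Each $c_n$ is a finite combination of traces $\operatorname{tr}(W_1\rho\cdots W_k\rho)$ with $k\ge2$. Here the $W_i$ are convolutions with bounded integrable kernels that do not depend on $T$. For fixed shifts $u_i$, the quantity $T^{-1}\int\prod_{i=1}^k\rho(t+u_i)\,dt$ tends to $(-\gamma)^k$, and it is bounded uniformly in the shifts. Dominated convergence gives
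$$T^{-1}\operatorname{tr}(W_1\rho\cdots W_k\rho)\to\frac{(-\gamma)^k}{2\pi}\int W_1(j\omega)\cdots W_k(j\omega)\,d\omega .$$
Hence $\lim c_n/T$ is $(2\pi)^{-1}$ times the integral over $\omega$ of the $z^n$ coefficient of $\log(1+Y)-Y$, where
$$Y=\frac{\gamma ze^{j\omega\delta}G}{1-ze^{j\omega\delta}H},\qquad 1+Y=\frac{1-ze^{j\omega\delta}H_0}{1-ze^{j\omega\delta}H}.$$
That is,
$$\lim_{T\to\infty}\frac{c_n}T=-\frac{g_n(n\delta)}n+\frac1{2\pi}\int e^{jn\omega\delta}\Big(\frac{H^n}n-\gamma GH^{n-1}\Big)d\omega .$$
The last integral is bounded uniformly in $n\ge2$ and $\delta$, since $|H|\le1$ and $G,H\in L_2$.

If $F$ were zero-free for arbitrarily large $T$, (15) would therefore force $|g_n(n\delta)|\le C_1n^3$ for all $n\ge2$, with $C_1$ depending only on $G,H,\gamma$. By Lemma 2, this fails at $\delta_*$ for some $n$. By continuity of $g_n$, it fails on an open interval $I$ around $\delta_*$. So for $\delta\in I$ and all large $T$, $F$ has a zero $z_0$ with $0<|z_0|<1$.

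*Step 3: growth of the accelerations.* The operator $I-z_0(U+V)$ is Fredholm of index zero and is not invertible. Hence there is a bounded functional $\Phi\ne0$ with $\Phi\circ(U+V)=\Phi/z_0$.

Choose a real, smooth, compactly supported $m_0$ with $\Phi(m_0)\ne0$. For large $t_0$, it defines a leader maneuver that starts after time zero. Then $\|m_n\|_2\ge c|z_0|^{-n}$. Since $\rho\in L_2$, we also have $\|m_n\|_2\le\|m_{n-1}\|_2+C\|m_{n-1}\|_\infty$. Thus $\limsup\|m_n\|_\infty^{1/n}>1$. The same holds for $\mathbb E\|a_n\|_\infty\ge\pi_T\|m_n\|_\infty$.

*Step 4: growth of the spacing errors.* Let $\alpha_n=(1+hs)^{-1}a_n$. The identity $\ddot e_n=a_n+h\dot a_n-a_{n-1}$ gives
$$\alpha_n=(1+hs)^{-1}\alpha_{n-1}+s^2(1+hs)^{-2}e_n .$$
So $\|\alpha_n\|_\infty\le\|\alpha_{n-1}\|_\infty+C\|e_n\|_\infty$.

We also have $\|\dot a_n\|_\infty\le C\|a_{n-1}\|_\infty$. Averaging $a_n=\alpha_n+h\dot\alpha_n$ over a short window of fixed length yields $\|a_n\|_\infty\le\frac12\|a_{n-1}\|_\infty+C\|\alpha_n\|_\infty$. Hence, in every realization,
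$$\|a_n\|_\infty\le C\Big(\|a_0\|_\infty+\sum_{k\le n}\|e_k\|_\infty\Big).$$
Taking expectations and using Step 3 proves the theorem. ∎

**Remark.** Since $\delta_*>2\tau>h$, the delay $\delta_*$ corresponds to a positive cruising speed, namely $d_s/(\delta_*-h)$. The interval $I$ does not depend on $\Delta$, so faster transmission does not remove the effect. For small $\Delta$ we may take $\delta$ to be a multiple of $\Delta$, and then all links have the same slot boundaries.

## IV. Convergence and Time Headway for Multiple-Predecessor Lookup

For $r\ge2$, losses enter each vehicle's own feedback loop, and the averaged platoon need not be the mean of the random one [1]. Under strict string stability, (8) and (14) show that it is nevertheless the limit of the random platoon as $\Delta\to0$. The error is $O(\sqrt\Delta)$, uniformly over all vehicles and times. We now give a headway at which strict string stability can be achieved.

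**Theorem 4.** *Consider the law (2) with $K_a\sum_l\gamma_l<1$, and put $\bar\mu=\sum_ll\mu_l$. Suppose*
$$h>h_*:=\frac\tau{\bar\mu}\max_\theta\frac{\sum_l\mu_l(1-\cos l\theta)}{1-K_a\sum_l\gamma_l\cos l\theta}. \tag{16}$$
*Fix $K_v>0$, and give the first $r-1$ followers any gains satisfying (S3). For every sufficiently large $K_p$, the averaged platoon is strictly string stable. For each such $K_p$, and fixed $p,q$ as in Theorem 1, the bounds (7) and (8) hold for nonanticipating Gilbert links whenever (14) is small enough.*

*Proof.* Put $\alpha(z)=K_a\sum_l\gamma_lz^l$ and $\phi(z)=\sum_l\mu_l(1-z^l)$. By (5),
$$\tau\chi=\tau s^3+(1-\alpha)s^2+(K_v\phi+\bar\mu hK_p)s+K_p\phi .$$
Condition (S1) follows from $\alpha(1)<1$.

Set $z=e^{-j\theta}$ and divide by $K_p$. The implicit function theorem gives a root $\lambda$, analytic in $(\theta,1/K_p)$, that equals $-\phi/(\bar\mu h)$ at $1/K_p=0$. Its real part is even in $\theta$ and vanishes at $\theta=0$. Since $\operatorname{Re}\phi\ge1-\cos\theta$, for large $K_p$ we have
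$$\operatorname{Re}\lambda=-\frac{\operatorname{Re}\phi}{\bar\mu h}+O(\theta^2/K_p)\le-c\theta^2 .$$

The other two roots have sum $-(1-\alpha)/\tau-\lambda$ and product $\bar\mu hK_p/\tau+O(1)$. Their real parts therefore converge, uniformly in $\theta$, to
$$\frac12\Big(\frac{\operatorname{Re}\phi}{\bar\mu h}-\frac{1-\operatorname{Re}\alpha}\tau\Big).$$
This is negative by (16), which proves (S2). The last assertion follows from Theorem 1. ∎

**Remark.** Let $r=2$, $\gamma_1=\gamma_2=\gamma$ and $(1+\gamma)K_a<1$. Then $h_*$ is strictly below the headway proposed in [1]:
$$h_*<\frac{2\tau(1+\gamma)}{(1+2\gamma)(1+\gamma(1+\gamma)K_a)}. \tag{17}$$
To see this, note that $1-x\le2(1-kx)/(1+k)$ for $0\le k<1$ and $|x|\le1$, with equality only at $x=-1$. Apply it with $x=\cos\theta$ and $k_1=\gamma(1+\gamma)K_a$, and with $x=\cos2\theta$ and $k_2=(1+\gamma)K_a\ge k_1$. Add the results with weights $1$ and $\gamma$. The ratio in (16) is then less than $2(1+\gamma)/(1+k_1)$, because the two cosines cannot both equal $-1$.

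## V. Numerical Examples

We evaluate the formulas at the parameters of [1], where $\gamma=7/15$. These are calculations, not simulations, and no proof depends on them.

For CACC+ with $\tau=0.4$ s and $K_a=0.2$, (16) gives $h_*\approx0.42$ s. The right side of (17) is $0.53$ s. Approaching the smaller value by Theorem 4 requires a large $K_p$ and a correspondingly fast channel.

For CACC with $\tau=0.37$ s, $h=0.6$ s and $(K_a,K_v,K_p)=(0.8,1.5,2)$,
$$|D|^2(1-|H|^2)\approx\omega^2(0.137\,\omega^4-1.137\,\omega^2+2.533).$$
The second factor is positive, so (6) holds. Theorem 1 thus covers all sufficiently fast nonanticipating links. On the other hand, $\|H_0\|_\infty\approx1.14$ and $\delta_*\approx1.08$ s. With $d_s=10$ m, Theorem 3 shows that the same platoon is destabilized by a long enough dead zone crossed at about $21$ m/s.

## VI. Conclusion

For a strictly string stable averaged platoon and links of small forecast bias, the peak error bound of [1] extends to the random trajectories. The extension allows any fixed number of predecessors, dependent links, nonsummable initial errors and disturbances on every follower. It also justifies the averaged CACC+ model for fast channels. The results distinguish two kinds of dependence: short outages may strike all links at once, whereas a long outage that travels down the string can cause exponential growth.

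Three questions remain open. We have not computed the constant $c$, so we do not certify any particular packet rate. Theorem 3 proves growth in expectation, not almost sure growth. Finally, (16) is sufficient, and we do not claim that it is the least possible headway.

## References

[1] V. Vegamoor, S. Rathinam and S. Darbha, "String stability of connected vehicle platoons under lossy V2V communication," arXiv:2009.00438.

[2] S. Darbha, S. Konduri and P. R. Pagilla, "Benefits of V2V communication for autonomous and connected vehicles," arXiv:1803.02900.

[3] F. Acciani, P. Frasca, G. Heijenk and A. Stoorvogel, "Stochastic string stability of vehicle platoons via cooperative adaptive cruise control with lossy communication," arXiv:1905.04779.

[4] C. Zhao, L. Cai and P. Cheng, "Stability analysis of vehicle platooning with limited communication range and random packet losses," *IEEE Internet Things J.*, doi:10.1109/JIOT.2020.3004573.

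[5] M. A. Gordon, F. J. Vargas and A. A. Peters, "Mean square stability conditions for platoons with lossy inter-vehicle communication channels," arXiv:2205.14582.

[6] F. J. Vargas, M. A. Gordon, A. A. Peters and A. I. Maass, "On stochastic string stability with applications to platooning over additive noise channels," arXiv:2403.05718.

[7] A. I. Maass, F. J. Vargas, A. A. Peters and J. I. Yuz, "Stochastic $\mathcal L_p$ string stability analysis in predecessor-following platoons under packet losses," arXiv:2403.11043.

[8] F. Aguilera, V. Jaque, A. A. Peters and A. I. Maass, "Expected string stability of human-led vehicle platoons under stochastic communication delays," arXiv:2606.06406.

[9] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, 1965.

[10] E. B. Fabes and N. M. Rivière, "Singular integrals with mixed homogeneity," *Studia Math.*, vol. 27, 1966.

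[11] E. M. Stein, *Harmonic Analysis*. Princeton Univ. Press, 1993.

[12] N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 17, 1963.

[13] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, 1969.

[14] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[15] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

[16] J. A. Ward and R. E. Wilson, "Criteria for convective versus absolute string instability in car-following models," *Proc. R. Soc. A*, vol. 467, 2011.

[17] M. Kac, "Toeplitz matrices, translation kernels and a related problem in probability theory," *Duke Math. J.*, vol. 21, 1954.

[18] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. Amer. Math. Soc., 2005.

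## Appendix

### Response of the Averaged Platoon

We prove Lemma 1. Until the last step, all followers have the common gains $\bar K_k$, so that $e^{t\mathbf A}$ is convolution with $\Gamma_n(t)$. Put $z=e^{-j\theta}$.

*Step 1: the slow mode.* By (S1), for small $\theta$ the matrix $A(z)$ has a simple eigenvalue $\lambda(\theta)=O(\theta)$, with an analytic spectral projection $\Pi(\theta)$. Its other eigenvalues stay in a half-plane $\operatorname{Re}s\le-c$.

Since $k_e(1)\ne0$, (4) gives $1-z+h\lambda=O(\theta^2)$. Together with (S2), this yields
$$\lambda=-j\theta/h+\psi(\theta),\qquad\psi(0)=\psi'(0)=0,\qquad\operatorname{Re}\psi\le-c_0\theta^2 .$$
Direct multiplication shows that
$$(sI-A(z))^{-1}b=\frac{(1-z+hs,\ s(1-z),\ s^2)^T}{\chi(s,z)} .$$
Taking the residue at $s=\lambda$ gives
$$\Pi(\theta)b=O(\theta^2). \tag{18}$$

*Step 2: pointwise bounds.* Let $\varphi$ be a smooth cutoff with small support, equal to one near zero. Write $e^{tA(z)}=\varphi e^{t\lambda}\Pi+\mathcal R(t,\theta)$, where
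$$\mathcal R=\varphi e^{tA}(I-\Pi)+(1-\varphi)e^{tA}.$$
Each summand is given by a contour integral of the resolvent in a half-plane $\operatorname{Re}s\le-c$. So $\mathcal R$ and its first two $\theta$-derivatives are $O(e^{-ct})$. Its contribution to $\Gamma_n(t)$ is $O(e^{-ct}/(1+n^2))$.

The main contribution is $\frac1{2\pi}\int F_t(\theta)e^{j\theta(n-t/h)}d\theta$, where $F_t=\varphi e^{t\psi}\Pi$. By Step 1,
$$\int|F_t|\,d\theta\le C(1+t)^{-1/2},\qquad\int|F_t''|\,d\theta\le C(1+t)^{1/2}.$$
By (18), both bounds gain a factor $(1+t)^{-1}$ when $F_t$ is replaced by $F_tb$. Two integrations by parts give
$$|\Gamma_n(t)|+(1+t)|\Gamma_n(t)b|\le\frac{C\sqrt{1+t}}{1+t+(n-t/h)^2}. \tag{19}$$
Summing over $n$ proves (b).

*Step 3: initial errors and forcing at the head.* For fixed $t$, the right side of (19) has $\ell_1$ norm at most $C$ and maximum at most $C(1+t)^{-1/2}$. For fixed $n\ge0$, it has $L_1$ norm at most $C$ and maximum at most $C(1+n)^{-1/2}$. To check the latter, split the time axis at $hn/2$ and $2hn$.

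Young's inequality, applied in $n$ and in $t$ respectively, gives
$$\|e^{t\mathbf A}x(0)\|_{\ell_p}\le C(1+t)^{-\frac12(\frac1q-\frac1p)}\|x(0)\|_q,\qquad\|\Gamma_n*f_l\|_p\le C(1+n)^{-\frac12(\frac1q-\frac1p)}\|f_l\|_q .$$
Raise these to the power $p$. The decay exponent becomes $(p/q-1)/2\ge3/2$. Integrating the first bound in $t$, and summing the second in $n$, proves (a) when $u=0$.

*Step 4: actuator inputs.* The kernel coming from $\mathcal R$ is integrable in $(n,t)$, so it acts boundedly on every $L_p$, uniformly in $p$.

The main part of the kernel of $\mathcal K$ is the restriction to integer $n$ of a kernel on $\mathbb R^2$. The Fourier transform of that kernel is
$$\mathsf m=\frac{\varphi(\theta)\Pi(\theta)b}{j\sigma-\psi(\theta)},\qquad\sigma=\omega+\theta/h .$$
The shear from $(\omega,\theta)$ to $(\sigma,\theta)$ does not change multiplier norms. By Step 1, the denominator has modulus at least $c(|\sigma|+\theta^2)$.

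The part $(1-\varphi(\sigma))\mathsf m$ and all its derivatives lie in $L_2(\mathbb R^2)$, so its kernel is integrable. On the support of the other part, the numerator and the denominator have derivatives $\partial_\sigma^i\partial_\theta^k$ bounded by $C_{ik}(|\sigma|+\theta^2)^{1-i-k/2}$, by Step 1 and (18). The quotient rule gives
$$|\partial_\sigma^i\partial_\theta^k(\varphi(\sigma)\mathsf m)|\le C_{ik}(|\sigma|+\theta^2)^{-i-k/2}\qquad(i,k\ge0). \tag{20}$$

We now use the parabolic multiplier theorem ([10]; see also [11, Ch. I, §5]). A multiplier satisfying (20) defines an operator that, together with its adjoint, is bounded on $L_2$ and of weak type $(1,1)$. By interpolation and duality, its norm on $L_p(\mathbb R^2)$ is at most $Cp$ for $2\le p<\infty$.

To return to integer $n$, take a Schwartz function $\Psi$ whose Fourier transform equals one on the support of $\varphi$. The lattice operator is the composition of three maps: $u\mapsto\sum_lu_l(t)\Psi(\cdot-l)$, then the multiplier $\mathsf m$, then convolution with $\Psi$ followed by sampling at the integers. The first and third maps are bounded for $p=1$ and $p=\infty$, hence uniformly in $p$. Therefore $\|\mathcal Ku\|_p\le Cp\|u\|_p$.

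*Step 5: the first $r-1$ followers.* Their own gains add a term $b\,\mathbf Ex$ to the equations. Here $\mathbf E$ is a fixed finite matrix that acts only on these followers and involves only their states. They form an exponentially stable system, by (S3).

If $u=0$, then $\|\mathbf Ex\|_q\le C(\|x(0)\|_q+\|f\|_q)$, and we absorb $b\,\mathbf Ex$ into $f$. If $x(0)=0$ and $f=0$, then $\|\mathbf Ex\|_p\le C\|u\|_p$, and we absorb $\mathbf Ex$ into $u$. Linearity gives (a).

Finally, let $\kappa^0$ be the kernel for the common gains. Then
$$\kappa(t)=\kappa^0(t)+\int_0^t\kappa^0(t-s)\,\mathbf E\kappa(s)\,ds .$$
The matrix $\mathbf E\kappa(s)$ has at most $(r-1)^2$ nonzero entries, each of size $O(e^{-cs})$. The bound $C/(1+t)$ on row and column sums is therefore preserved, which proves (b). ∎
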